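\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condi}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{model}{Model}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The Price of Serial Dependence in High-Dimensional Knockoffs Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time series knockoffs inference protects the false discovery rate (FDR) against serial dependence of range $m$ by running the knockoff filter on subsamples of $n/m$ rows. We ask how much of this loss is unavoidable when the covariate distribution of one row is known. We answer exactly for $p$ Rademacher covariates, a bounded response and $s$ relevant covariates, when $m=o(n)$, $s\log p=o(n)$ and $\log(np)=O(\log(p/s))$. Suppose the FDR must be at most $\tau$ under all stationary dependence of range $m$, and worst-case power is measured on independent data. Then the covariance with the response needed for full power is asymptotically
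\[
\max\Big\{\sqrt{2\log(p/s)/n},\ \ C_s(\tau)\,m/(n\sqrt{s})\Big\},
\]
where $C_s(\tau)$ is explicit and of constant order. Protection is therefore free, to first order, until $m$ reaches the order $\sqrt{ns\log p}$. The same boundary, with $m=\min(\ell,L-\ell)+1$, governs the selection of inputs acting at lag $\ell$ on a response with memory $L=o(n)$, even though the input series is i.i.d.\ with a known law. That lower bound comes from a hat-guessing game. The procedure attaining the exact constant takes exponential time. For general covariates we give a polynomial-time procedure that certifies the output of any selection rule and controls the FDR under $\beta$-mixing, up to the usual blocking error. Under a sub-Gaussian condition, its signal requirement has the same two terms up to logarithmic factors.
\end{abstract}

\textit{Running title}: The price of serial dependence

\textit{Key words}: Model-X knockoffs; Time series; FDR control; Power analysis; Selection boundary; Distributed lags; Maximal leakage; E-values

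\section{Introduction}\label{sec:intro}

An economist who asks which of several hundred monthly series help to predict inflation has few observations, and they are serially dependent. An experimenter who randomizes many inputs over time meets the same difficulty when asking which inputs act after a given delay, because neighboring rows of the lagged design overlap. Both would like to control the false discovery rate (FDR) \cite{BH} without a model for the response. Neither can afford to discard data.

For independent rows, model-X knockoffs \cite{BC,CFJL} provide such control. Chi, Fan, Ing and Lv \cite{CFIL} extended them to $\beta$-mixing series. Their time series knockoffs inference (TSKI) splits the $n$ rows into $m$ interleaved subsamples, runs a knockoff filter on each, and averages the resulting e-values. Rows $m$ apart must be nearly independent, so $m$ grows with the number of lags and typically with $\log n$. Each filter sees only $n/m$ rows, even when the data happen to be independent. The loss can be severe: in one simulation of \cite{CFIL}, passing from $m=1$ to $m=2$ lowers the power from $0.698$ to $0.051$.

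This raises a question about all procedures. How much power must be given up to guarantee FDR control under arbitrary dependence of range $m$? Counting effective observations suggests that the signal threshold $\sqrt{2\log(p/s)/n}$, for $s$ relevant covariates among $p$, should be multiplied by $\sqrt m$.

Our main result, Theorem~\ref{thm:sharp}, gives a different answer. It concerns Rademacher covariates and a bounded but otherwise arbitrary response, in a sparse high-dimensional regime with $m=o(n)$. When power is measured on independent data, the threshold is asymptotically
\begin{equation}\label{eq:intro}
\max\Big\{\sqrt{\frac{2\log(p/s)}{n}},\ \ C_s(\tau)\frac{m}{n\sqrt s}\Big\},
\end{equation}
and both constants are exact. Dependence does not inflate the threshold for independent data. It imposes a separate floor, which matters only once $m$ is of order $\sqrt{ns\log p}$. The floor also falls as the number of relevant covariates grows. Standard procedures built on individually valid p-values or e-values cannot obtain this gain.

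One might expect the floor to disappear when the whole covariate process is known and a null covariate is absent from the response function. It does not. Theorem~\ref{thm:sharp} also treats a response that is a noisy function of lags $0,\dots,L$ of an i.i.d.\ input series. The boundary for selecting inputs at lag $\ell$ is \eqref{eq:intro} with $m=\min(\ell,L-\ell)+1$. The first and last lags thus cost nothing, and the middle lags cost the most.

The upper bounds rest on a certification step, described in Section~\ref{sec:method}. It applies to any covariate distribution that admits exact knockoffs, and to any selection rule, such as a knockoff filter without subsampling. Its FDR bound is no larger than that of TSKI with exact knockoffs (Theorem~\ref{thm:fdr}). Section~\ref{sec:power} gives conditions, allowing dependent data, under which it keeps almost all true discoveries of the rule (Theorem~\ref{thm:power}). Section~\ref{sec:sharp} presents the exact limits. All proofs are in the Supplementary Material.

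\subsection{Related work}

The closest work is \cite{CFIL}. It allows an approximate covariate distribution, which we do not, and it gives no lower bound. Averages over interleaved subsamples are also used for multi-step forecasts \cite{HZ}. Asymptotic tests for time series are available under a sparse linear model \cite{DJM} or under conditions on fitted nuisance regressions \cite{SS}. Zhang \cite{Zhang} shows that the knockoff threshold can fail when null signs are dependent. The first term of \eqref{eq:intro} is familiar from independent sequence models \cite{ACC,ACR}. We know of no earlier result that identifies the second.

Several of our tools are standard. We use independent blocks \cite{Yu}, screening followed by cleaning \cite{WR}, products of bets \cite{WSR,SMR}, the e-BH argument \cite{WaR} and the level-1 inequality \cite{OD}. An empirical Bernstein inequality \cite{MP} for block sums, applied to each covariate, would give a dependence term of order $m\log p/n$. It is known from \cite{BBM} that such a range term need not grow with the size of the class.

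Hiding a mean shift in a rare event goes back to Bahadur and Savage \cite{BS}. Concentrating wrong guesses on rare configurations is the idea behind Ebert's hat game \cite{EMV}. The smaller side of a two-sided window plays a similar role in index coding \cite{MCJ}. Maximal leakage is studied in \cite{IWK}.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, and $\#A$ for the size of a set $A$. For $\bx=(X_1,\dots,X_p)$, the subvectors inside and outside $A$ are $\bx_A$ and $\bx_{-A}$, and $\bar X_A=(\#A)^{-1}\sum_{j\in A}X_j$. We set $\sgn(0)=0$. Limits are taken as $n\to\infty$, and $c_0,C_0$ denote positive constants that may change from line to line. Let $\mu_k$ be the mean absolute value of the average of $k$ independent uniform signs. Then
\begin{equation}\label{eq:mu}
(3k)^{-1/2}\le\mu_k\le k^{-1/2},\qquad \mu_k\sim\sqrt{2/(\pi k)}\quad(k\to\infty).
\end{equation}
For a stationary series $\{Z_t\}$, let $\beta(m)\in[0,1]$ be the total variation distance between the joint law of $(\{Z_t\}_{t\le0},\{Z_t\}_{t\ge m})$ and the product of its two marginals. The series has \emph{range $m$} if $\beta(m)=0$. Range one means independence.

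\section{Certified knockoffs inference for time series}\label{sec:method}

We observe a stationary series $\{Y_t,\bx_t\}_{t=1}^n$ with $\bx_t\in\mathbb R^p$. Covariate $j$ is null if $Y_t$ and $X_{tj}$ are independent given the other coordinates of $\bx_t$. The null set is $\cH$. The false discovery proportion (FDP) of a selected set $\hS$ is $\#(\hS\cap\cH)/(\#\hS\vee1)$, and the FDR is its expectation. The target level is $\tau\in(0,1)$.

\subsection{Knockoffs and row statistics}

\begin{condi}\label{c:ko}
The knockoff vectors $\tilde\bx_t$ are generated independently across rows, each from $\bx_t$ alone and by the same kernel. Swapping any coordinates of $\bx_t$ with those of $\tilde\bx_t$ leaves the law of $(\bx_t,\tilde\bx_t)$ unchanged.
\end{condi}

This requires the covariate law of one row and nothing about its dynamics. Write $Z_t=(Y_t,\bx_t,\tilde\bx_t)$. A \emph{row statistic} is a map $w=(w_1,\dots,w_p)$ from one row to $[-1,1]^p$ such that swapping covariate $j$ with its knockoff changes the sign of $w_j$ and no other coordinate. By \cite[Section 3.2]{CFJL}, the law of $w(Z_t)$ is invariant under sign changes of the null coordinates. Hence, for nonempty $A\subset\cH$, the average $\bar w_A=(\#A)^{-1}\sum_{j\in A}w_j$ satisfies
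\begin{equation}\label{eq:subg}
\E\,\bar w_A(Z_t)=0,\qquad \E\, e^{v\bar w_A(Z_t)}\le e^{v^2/(2\#A)}\quad(v\in\mathbb R).
\end{equation}

\subsection{Outline of the procedure}

Dependence can distort the sum of a null statistic in two ways. It can inflate the variance, which block totals reveal. It can also create a positive drift that is repaid only in rare negative bursts, none of which need occur in the sample.

We control the second effect with one alarm shared by all covariates. If no alarm sounds, bursts must be rare. Once a burst has been noticed, its damage continues for at most $m$ rows in expectation. Finally, by \eqref{eq:subg}, a rare event cannot push many null statistics far in the same direction.

Form $N+N_0=\lfloor n/(T+q)\rfloor$ blocks of $T$ consecutive rows, omitting $q$ rows after each block. In this section and the next, $q=m-1$. The first $N_0$ blocks are \emph{pilot} blocks and the other $N>N_0$ are \emph{monitored}. The last $N_0$ monitored blocks are \emph{certification} blocks, and the remaining $N-N_0$ are \emph{screening} blocks. Put $n_0=N_0T$ and fix an alarm level $u>0$. If a row function $g$ has totals $U_1,\dots,U_{N_0}\ge-u$ on the certification blocks, define
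\begin{equation}\label{eq:E}
E(g,c)=\prod_{i=1}^{N_0}\Big(\frac12+\frac{U_i+u}{2(c+u)}\Big),\qquad c\ge0.
\end{equation}
Large values are evidence that the mean block total exceeds $c$. With $\lambda=\log(2/\tau)$ and $\eta_0=\lambda m/(NT)$, let
\begin{equation}\label{eq:cr}
c_r=\frac{2(\lambda u+1)}{N}+4T\eta_0\sqrt{\frac{\log(e/\eta_0)}{\tau r}},\qquad r\ge1.
\end{equation}

\begin{algo}[Certification]\label{alg1}\leavevmode
\begin{enumerate}
\item Use the pilot blocks to choose a row statistic $w$.
\item In each monitored block, form the partial sums of each $w_j$ from the start of the block. If any is below $-u$, an \emph{alarm} sounds and $\hS=\emptyset$ is returned.
\item Apply any selection rule, possibly randomized, to the pilot and screening blocks. Call its output $S_0$.
\item Let $R_r=\{j\in S_0:E(w_j,c_r)\ge 2\#S_0/(\tau r)\}$. Return $\hS=R_r$ for the largest $r\ge1$ with $\#R_r\ge r$, or $\hS=\emptyset$ if there is none.
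\end{enumerate}
\end{algo}

Apart from computing $w$ and $S_0$, this takes $O(np+N_0p^2)$ operations.

\subsection{FDR control}

\begin{theorem}\label{thm:fdr}
Assume Condition~\ref{c:ko}, $T\ge m$ and $N\ge2\lambda$. For all choices in Steps 1 and 3, Algorithm~\ref{alg1} satisfies
\[
\mathrm{FDR}\le\tau+2n\beta(m).
\]
\end{theorem}

Under the assumptions of \cite[Corollary 2]{CFIL}, the term $2n\beta(q+1)$ is at most the mixing term in their bound. Algorithm~\ref{alg1} thus has the guarantee of TSKI with exact knockoffs. Its selection rule can nevertheless use almost all rows at once.

\section{Power analysis}\label{sec:power}

For the asymptotic results we take
\begin{equation}\label{eq:tune}
\begin{gathered}
\omega=\max\big\{((q+1)/n)^{1/5},(\log n)^{-1/2}\big\},\\
T=\lceil\omega^4n\rceil,\qquad N_0=\lceil\omega^{-3}\rceil,\qquad u=\sqrt{T\log(np)/\omega}.
\end{gathered}
\end{equation}
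If $q=o(n)$, then $\omega\to0$ and the screening blocks contain $(1-o(1))n$ rows.

\begin{condi}\label{c:subg}
A nonrandom row statistic $w$ is given, and Step 1 only replaces $w_j$ by $-w_j$ when its pilot total is negative. With $d_j=\E\, w_j(Z_t)$, there is a constant $\nu$ such that for all $j$, $k$ and real $v$,
\[
\E\exp\Big(v\sum_{t=1}^k\{w_j(Z_t)-d_j\}\Big)\le\exp(\nu kv^2/2).
\]
\end{condi}

Independent rows satisfy the inequality with $\nu=1$. Suppose instead that $Z_t$ is a function of the state of a stationary Markov chain whose $h$-step maximal correlation is at most $1/2$. The Hoeffding inequality of \cite{FJS} gives variance factor $3$ along each of $h$ interleaved subsequences, and H\"older's inequality then gives $\nu=3h$. This value involves neither $n$ nor $p$.

\begin{theorem}\label{thm:power}
Assume Condition~\ref{c:subg}, the tuning \eqref{eq:tune}, fixed $\tau$, $m=o(n)$ and $n\beta(m)\to0$. Let $S$ be a set of $s\ge1$ covariates with $|d_j|\ge\delta$, where
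\[
n\delta^2\ge c_0\log(np)\qquad\text{and}\qquad \frac mn\sqrt{\frac{\log(n/m)}{s}}=o(\delta).
\]
If $\#S_0=O_P(s)$, then Algorithm~\ref{alg1} satisfies $\#\{(S\cap S_0)\setminus\hS\}=o_P(s)$.
\end{theorem}

The row statistic need not be efficient. It only has to register the signals at the right order of magnitude. The power on $S$ is then that of the rule in Step 3.

\section{Fundamental limits under serial dependence}\label{sec:sharp}

We now consider arbitrary, possibly randomized, procedures. We require validity under dependence and evaluate power on independent rows, which isolates the cost of the guarantee itself. Expectation under i.i.d.\ rows with law $Q$ is written $\E_Q$.

\subsection{A bound for every alternative}

For a row law $Q$ and $A\subset[p]$, let $\cL$ be the infimum of all $z\ge0$ for which some probability kernel $P$ satisfies
\[
Q(dy\mid\bx)\le e^zP(dy\mid\bx_{-A})\quad\text{for almost every }\bx.
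\]
For finitely valued rows, $\cL=\log\max_{\bx_{-A}}\sum_y\max_{\bx_A}Q(y\mid\bx)$, with maxima over values of positive probability. This is the conditional maximal leakage \cite{IWK}. Call a test $\phi\in[0,1]$ \emph{valid at level $\alpha$} if $\E\phi\le\alpha$ for every stationary series of range $m$ that has the covariate row law of $Q$ and has $Y_t$ independent of $\bx_{t,A}$ given $\bx_{t,-A}$.

\begin{proposition}\label{prop:leak}
\textnormal{(a)} Every valid test satisfies $\E_Q\phi\le\alpha\exp\{(n+m-1)\cL/m\}$.

\textnormal{(b)} Let the rows be finitely valued, and fix the law of $\bx$ and $\alpha,\varepsilon\in(0,1)$. Suppose $m=o(n)$, $n\cL^2\ge c_0\log n$ and $n\cL/m\ge(1+\varepsilon)\log(1/\alpha)$. Then some valid test, depending on $Q$, has $\E_Q\phi\to1$.
\end{proposition}

In a smooth model with finitely valued rows, leakage is linear in a small signal, whereas Kullback--Leibler information is quadratic. This is why the floor involves $m/n$ and not $\sqrt{m/n}$.

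\begin{exmp}[Gaussian regression]
Let the rows be i.i.d.\ with $\bx\sim N(0,I_p)$ and $Y\mid\bx\sim N(\gamma^T\bx,1)$. Let $\gamma$ have $s$ nonzero entries of size $\delta$, where $n\delta^2\ge c_0\log(np)$ and $\|\gamma\|_2=O(1)$. The knockoffs $\tilde\bx=-\bx$ and the statistic $w_j=\sgn\{Y(X_j-\tilde X_j)\}$ give $|d_j|\asymp\delta$ on the support. By Theorem~\ref{thm:power}, certification loses $o_P(s)$ true discoveries of any rule with $\#S_0=O_P(s)$, provided that
\[
m\sqrt{\log(en/m)}=o(n\|\gamma\|_2).
\]
Conversely, clip $\gamma^T\bx$ at $\pm v$ with $v=2\|\gamma\|_2\sqrt{\log n}$. This changes the law of the sample by at most $2/n$ in total variation. For $A=[p]$, the clipped law has $e^{\cL}\le1+2v/\sqrt{2\pi}$. So if $m\le n$ and $n\|\gamma\|_2\sqrt{\log n}=o(m)$, any procedure with $\mathrm{FDR}\le\tau$ at range $m$ selects nothing with probability at least $1-\tau-o(1)$. The tolerable range is therefore $n\|\gamma\|_2$, up to logarithmic factors.
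\end{exmp}

\subsection{The sharp selection boundary}

We determine the constants in two models. Neither restricts the form of the response function.

\begin{model}[Dependence of range $m$]\label{m1}
The series $\{Y_t,\bx_t\}$ is stationary with range $m$, $\bx_t$ is uniform on $\{-1,1\}^p$, and $|Y_t|\le1$. Put $q=m-1$.
\end{model}

\begin{model}[Distributed lags]\label{m2}
The inputs $\bh_t$ are i.i.d.\ uniform on $\{-1,1\}^p$, and
\[
Y_t=f(\bh_t,\dots,\bh_{t-L},\epsilon_t)\in[-1,1].
\]
Here $f$ is arbitrary, and the $\epsilon_t$ are i.i.d.\ and independent of the inputs. We observe $Y_1,\dots,Y_n$ and all inputs. For a given lag $0\le\ell\le L$, the candidates are $\bx_t=\bh_{t-\ell}$. Candidate $j$ is null if the conditional law of $Y_t$ given the whole window does not depend on coordinate $j$ of $\bh_{t-\ell}$. Put $q=L$ and $m=\min(\ell,L-\ell)+1$.
\end{model}

Both models contain every i.i.d.\ sequence of rows $(Y_t,\bx_t)$ with uniform $\bx_t$ and $|Y_t|\le1$. Let $\cQ(s,\delta)$ be the set of such row laws with exactly $s\ge1$ non-null covariates, each satisfying $|\E(YX_j)|\ge\delta$. The power at $Q\in\cQ(s,\delta)$ with non-null set $S$ is $\E_Q\#(\hS\cap S)/s$. Define
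\begin{equation}\label{eq:boundary}
\delta_0=\sqrt{\frac{2\log(p/s)}n},\qquad
\delta_1=\frac mn\max_{1\le k\le s}\mu_k\log\frac{k}{\tau s},\qquad
\delta^*=\max(\delta_0,\delta_1).
\end{equation}

\begin{condi}\label{c:regime}
The level $\tau$ is fixed, $q=o(n)$, $s\log p=o(n)$ and $\log(np)=O(\log(p/s))$.
\end{condi}

\begin{theorem}\label{thm:sharp}
Consider Model~\ref{m1} or Model~\ref{m2} under Condition~\ref{c:regime}, and fix $\varepsilon\in(0,1)$.

\textnormal{(a)} Algorithm~\ref{alg2} in Section~\ref{sec:alg2} has $\mathrm{FDR}\le\tau$ throughout the model for every $n$. If $\delta\ge(1+\varepsilon)\delta^*$, its power tends to one uniformly over $\cQ(s,\delta)$.

\textnormal{(b)} If $\delta\le(1-\varepsilon)\delta^*$, every sequence of procedures with $\mathrm{FDR}\le\tau$ throughout the model satisfies
\[
\limsup_{n\to\infty}\ \inf_{Q\in\cQ(s,\delta)}\E_Q\frac{\#(\hS\cap S)}{s}<1.
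\]
\end{theorem}

Write $\delta_1=C_s(\tau)m/(n\sqrt s)$ as in \eqref{eq:intro}. By \eqref{eq:mu},
\begin{equation}\label{eq:Cs}
3^{-1/2}\log(1/\tau)\le C_s(\tau)\le\tau^{-1/2}\log(1/\tau).
\end{equation}
Also $C_1(\tau)=\log(1/\tau)$. Maximizing $x^{-1/2}\log(x/\tau)$ over $x\le1$ gives
\[
\lim_{s\to\infty}C_s(\tau)=\sqrt{2/\pi}\times
\begin{cases}2/(e\sqrt\tau),&\tau\le e^{-2},\\ \log(1/\tau),&\tau>e^{-2}.\end{cases}
\]

The formula for $\delta_1$ has a direct reading. A group of $k$ null covariates can imitate $k$ signals of size $\delta$ over the whole sample with probability about $\exp\{-n\delta/(m\mu_k)\}$. A procedure with full power then has an FDP of at least about $k/s$. The product of these two numbers cannot exceed $\tau$.

In Model~\ref{m1} the imitation uses a rare regime in which the effect is reversed. In Model~\ref{m2} the response cannot look at the null covariates at all. Instead, each $Y_t$ acts like a player who guesses the color of his own hat from the hats of his neighbors. The players can arrange that wrong guesses occur only together and only rarely. At most $\min(\ell,L-\ell)+1$ players can all see one another, which explains the value of $m$.

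\begin{remark}
The factor $s^{-1/2}$ requires the covariates to be treated jointly. Take Model~\ref{m1} with $s\to\infty$ and $\delta=O(\delta_1)$. The law $Q_S$ in \eqref{eq:F} below, with $\theta=2\delta$, belongs to $\cQ(s,\delta)$ for large $n$. It has $\cL\le\theta$ for each single covariate, since $|F_S-F_{S\setminus\{j\}}|\le\theta$. By Proposition~\ref{prop:leak}(a), an individually valid p-value is at most $\tau$ with probability at most $\tau+o(1)$. The BH and e-BH procedures applied to individually valid p-values or e-values therefore have power at most $\tau+o(1)$.
\end{remark}

\begin{remark}
Algorithm~\ref{alg2} uses $s$ and takes exponential time. In Model~\ref{m1}, Algorithm~\ref{alg1} with the same screening rule attains the exact boundary $\delta_0$ whenever $\delta_1\sqrt{\log(n/m)}=o(\delta_0)$. This follows from Theorem~\ref{thm:power} with $\tilde\bx=-\bx$ and $w_j=Y(X_j-\tilde X_j)/2$. We do not know whether $\delta_1$ is attainable there in polynomial time. Both algorithms need the range or a mixing bound as an input. The tuning \eqref{eq:tune} is chosen for the proofs, and we make no claim about power in small samples.
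\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ACR} Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
\bibitem{ACC} Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11.
\bibitem{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\bibitem{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem{BBM} Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33.
\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
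\bibitem{CFJL} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\bibitem{CFIL} Chi, C.-M., Fan, Y., Ing, C.-K. and Lv, J. High-dimensional knockoffs inference for time series data. arXiv:2112.09851.
\bibitem{DJM} Deshpande, Y., Javanmard, A. and Mehrabi, M. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
\bibitem{EMV} Ebert, T., Merkle, W. and Vollmer, H. (2003). On the autoreducibility of random sequences. \emph{SIAM J. Comput.} 32.
\bibitem{FJS} Fan, J., Jiang, B. and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22.
\bibitem{HZ} Henzi, A. and Ziegel, J. F. (2022). Valid sequential inference on probability forecast performance. \emph{Biometrika} 109.
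\bibitem{IWK} Issa, I., Wagner, A. B. and Kamath, S. (2020). An operational approach to information leakage. \emph{IEEE Trans. Inform. Theory} 66.
\bibitem{MCJ} Maleki, H., Cadambe, V. R. and Jafar, S. A. (2014). Index coding: an interference alignment perspective. \emph{IEEE Trans. Inform. Theory} 60.
\bibitem{MP} Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. \emph{COLT}.
\bibitem{OD} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem{SMR} Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. \emph{AISTATS}.
\bibitem{SS} Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.
\bibitem{WaR} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84.
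\bibitem{WR} Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.} 37.
\bibitem{WSR} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86.
\bibitem{Yu} Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
\bibitem{Zhang} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section~\ref{sec:alg2} describes the procedure of Theorem~\ref{thm:sharp}. Section~\ref{sec:proofs} proves the main results, using two lemmas from Section~\ref{sec:lemmas}. A centered variable $V$ has \emph{variance proxy} $v^2$ if $\E e^{tV}\le e^{t^2v^2/2}$ for all real $t$.

\section{Appendix of Section~\ref{sec:sharp}}\label{sec:alg2}

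Use the blocks of Section~\ref{sec:method}, with the tuning \eqref{eq:tune} and the value of $q$ given in the model. Put $\tau_1=\omega\tau$ and $\tau_2=(1-\omega)\tau$. If $\omega\ge1$ or $N\le N_0$, return the empty set. In Model~\ref{m2} with $\ell>L-\ell$, first reverse the order of the rows $Z_t=(Y_t,\bx_t)$.

\begin{algo}[Certification by groups]\label{alg2}\leavevmode
\begin{enumerate}
\item Replace $X_j$ by $-X_j$ in all rows if the pilot total of $YX_j$ is negative. For nonempty $A\subset[p]$, define
\[
g_A=Y\bar X_A+|\bar X_A|-\mu_{\#A}.
\]
\item Sound an alarm and return $\emptyset$ if a partial sum of some $g_A$ in a monitored block is below $-u$.
\item Let $S_0$ consist of the $s$ covariates with the largest totals of $YX_j$ on the screening blocks.
\item For $\tau_2s<k\le s$, put $c_k^*=\{(k/(\tau_2s))^{1/N}-1\}(u+m\mu_k)$. Return $S_0$ if $E(g_A,c^*_{\#A})\ge1/\tau_1$ for every $A\subset S_0$ with $\#A>\tau_2s$. Otherwise return $\emptyset$.
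\end{enumerate}
\end{algo}

The term $|\bar X_A|-\mu_{\#A}$ has mean zero under every law in either model. Its purpose is the pointwise bound $g_A\ge-\mu_{\#A}$.

\section{Proofs of Theorems \ref{thm:fdr}--\ref{thm:sharp} and Proposition~\ref{prop:leak}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:fdr}}

We may assume $2n\beta(m)\le1$. Consecutive blocks are $m$ apart. By \cite[Lemma 4.1]{Yu}, their joint law is within $(N+N_0)\beta(m)\le n\beta(m)$ in total variation of the law of independent copies of $(Z_1,\dots,Z_T)$. Since the FDP lies in $[0,1]$, it suffices to prove $\mathrm{FDR}\le\tau$ for independent blocks.

Condition on the pilot blocks, so that $w$ is fixed. In one block, let $\sigma$ be the first time at which some partial sum is below $-u$, with $\sigma=\infty$ if there is none. Put $a=\P(\sigma<\infty)$. If $(1-a)^N\le\tau/2$, the output is nonempty with probability at most $\tau/2$, and we are done. So assume $(1-a)^N>\tau/2$, which gives $a<\lambda/N\le1/2$. Define
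\[
b_j=\E\Big(\sum_{t=1}^Tw_j(Z_t)\,\Big|\,\sigma=\infty\Big).
\]
We claim that
\begin{equation}\label{eq:few}
\#\{j\in\cH:b_j>c_r\}<\tau r/2\qquad\text{for every }r\ge1.
\end{equation}

Suppose not, and let $A$ be this set. Apply Lemma~\ref{lem:stop}(b) to $g=\bar w_A$, using \eqref{eq:subg}. The event $\{\sigma>t-m\}$ depends only on rows up to $t-m$. As $g$ is centered and $|g|\le1$, we have $\E[g(Z_t)\one_{\{\sigma>t-m\}}]\le2\beta(m)$. We may therefore take $\Delta=2T\beta(m)\le1/N$. Since $ma/T\le\eta_0\le1$ and $\#A\ge\tau r/2$, the lemma gives
\[
\frac1{\#A}\sum_{j\in A}b_j\le2\Big\{\frac{1+\lambda u}N+T\eta_0\sqrt{\frac{2\log(e/\eta_0)}{\#A}}\Big\}\le c_r.
\]
This contradicts the definition of $A$, so \eqref{eq:few} holds.

Now condition also on the absence of alarms. This is a product event, so the monitored blocks remain i.i.d.\ and $S_0$ is independent of the certification blocks. By Lemma~\ref{lem:prod}(a), $e_j=E(w_j,b_j\vee0)$ has mean at most one given $S_0$. Suppose the output is $R_r$, with $\#R_r\ge r$. Each $j\in R_r$ with $b_j\le c_r$ satisfies $e_j\ge E(w_j,c_r)\ge2\#S_0/(\tau r)$. Together with \eqref{eq:few}, this yields
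\[
\mathrm{FDP}\le\frac\tau2+\frac{\tau}{2\#S_0}\sum_{j\in S_0}e_j.
\]
Taking expectations completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{sec:pfpower}

We first record consequences of \eqref{eq:tune} when $q=o(n)$ and $n\delta^2\ge c_0\log(np)$. We have $q+1\le\omega T$ and $\omega^2\log n\ge1$. For large $n$ it follows that
\begin{equation}\label{eq:facts}
\begin{gathered}
NT\sim(N-N_0)T\sim n,\qquad n_0\le2u^2,\qquad n_0\delta^2\to\infty,\\
\min(N_0,n_0\delta/u)\ge c_0\omega^{-1/2},\qquad u/n=o(\delta).
\end{gathered}
\end{equation}
Indeed, $u^2\ge T\omega^{-3}$, $n_0\ge\omega n$, and $n_0\delta/u\ge\omega^{-1/2}\{n\delta^2/\log(np)\}^{1/2}$.

Because $n\beta(m)\to0$, we may again take the blocks to be independent. Let $d_j'=\pm d_j$ be the mean of $w_j$ after Step 1. With probability tending to one, all pilot averages are within $2\{\nu\log(np)/n_0\}^{1/2}$ of their means. On this event, for large $n$,
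\begin{equation}\label{eq:drift}
Td_j'\ge-2\sqrt{\nu T\log(np)}\ge-u/2\qquad\text{for all }j.
\end{equation}
By Condition~\ref{c:subg}, the probability that some centered partial sum in a monitored block exceeds $u/2$ in absolute value is at most $2np\exp\{-u^2/(8\nu T)\}\to0$. Hence the probability of an alarm tends to zero.

Fix $\zeta\in(0,1)$ and let $r_0=\lceil\zeta s\rceil$. By \eqref{eq:cr}, \eqref{eq:facts} and the assumption on $\delta$, we have $c_{r_0}=o(T\delta)$. For $j\in S$,
\[
\P(d_j'<\delta)\le\exp\{-n_0\delta^2/(2\nu)\}\to0.
\]
The centered certification totals $\xi_i$ of $w_j$ satisfy $\E(\sum_i\xi_i)^2=\E\sum_i\xi_i^2\le\nu n_0\le2\nu u^2$. By Markov's inequality, Lemma~\ref{lem:prod}(b) applies with $\varepsilon=1$ and $K=\omega^{-1/4}$, with probability tending to one uniformly in $j\in S$. So the set
\[
G=\{j\in S:\log E(w_j,c_{r_0})\ge\omega^{-1/4}\}
\]
satisfies $\#(S\setminus G)=o_P(s)$.

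For $r\ge r_0$ we have $c_r\le c_{r_0}$ and $2\#S_0/(\tau r)\le2\#S_0/(\tau r_0)=O_P(1)$. Thus, with probability tending to one, $R_r\supset G\cap S_0$ for all $r\ge r_0$. If $\#(G\cap S_0)\ge r_0$, the algorithm uses some $r\ge r_0$ and keeps all of $G\cap S_0$. Otherwise $\#(G\cap S_0)<\zeta s$. In both cases the loss is at most $\#(S\setminus G)+\zeta s$. Since $\zeta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:leak}}

\textit{Proof of (a).} Take $z>\cL$ and a corresponding kernel $P$. Then $\bar Q=(P-e^{-z}Q)/(1-e^{-z})$ is a probability kernel for $Y$ given $\bx$. Let the $\bx_t$ be i.i.d. Independently, let $\zeta_t$ be i.i.d.\ Bernoulli variables with $\P(\zeta_t=0)=e^{-z/m}$. Given these, draw the responses independently: from $Q(\cdot\mid\bx_t)$ if $\zeta_{t-m+1}=\dots=\zeta_t=0$, and from $\bar Q(\cdot\mid\bx_t)$ otherwise.

This series is stationary with range $m$. The law of $Y_t$ given $\bx_t$ is $e^{-z}Q+(1-e^{-z})\bar Q=P$, so the null hypothesis holds. The event $\zeta_{2-m}=\dots=\zeta_n=0$ has probability $e^{-(n+m-1)z/m}$, and on it the rows are i.i.d.\ with law $Q$. Hence $\alpha\ge e^{-(n+m-1)z/m}\E_Q\phi$. Let $z$ decrease to $\cL$.

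\medskip\noindent\textit{Proof of (b).} Let $\bx^*_{-A}$ and $\bx_A^*(y)$ attain the maxima in the formula for $\cL$. Write $Q_X$ for the mass function of $\bx$, and put
\[
g(y,\bx)=\one_{\{\bx=(\bx_A^*(y),\,\bx^*_{-A})\}}/Q_X(\bx)-1.
\]
Then $-1\le g\le C_0$. The mean of $g$ is zero under the null hypothesis and is $d=e^{\cL}-1\ge\cL$ under $Q$. Use \eqref{eq:tune} with $q=m-1$, monitor the partial sums of $g$, and put $c=(\alpha^{-1/N}-1)(u+m)$. Reject if there is no alarm and $E(g,c)\ge1/\alpha$.

Under the null hypothesis the blocks are i.i.d. Let $a$ be the alarm probability of one block. If $(1-a)^N\le\alpha$, the level is at most $\alpha$. Otherwise $a/(1-a)<\alpha^{-1/N}-1$. Lemma~\ref{lem:stop}(a), with $\Delta=0$, then shows that the mean block total given no alarm is at most $c$. Lemma~\ref{lem:prod}(a) and Markov's inequality again bound the level by $\alpha$.

Under $Q$, Hoeffding's inequality shows that all centered partial sums exceed $-u$ with probability tending to one, so no alarm sounds. Apply \eqref{eq:facts} with $\delta=\cL$. For large $n$,
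\[
c/T=(1+o(1))\log(1/\alpha)(u+m)/n\le d/(1+\varepsilon/2).
\]
As in Section~\ref{sec:pfpower}, Lemma~\ref{lem:prod}(b) gives $E(g,c)\to\infty$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

\textit{FDR control.} In both models the blocks are i.i.d. Condition on the pilot blocks. For nonempty $A\subset\cH$, within one block,
\begin{equation}\label{eq:delay}
\E\{g_A(Z_t)\mid Z_i,\ i\le t-m\}=0.
\end{equation}

To check this in Model~\ref{m1}, note that $\bx_t$ has full support. The conditional law of $Y_t$ therefore does not involve $\bx_{t,A}$. So $\bx_{t,A}$ is uniform and independent of $Y_t$, and the row is independent of rows up to $t-m$.

In Model~\ref{m2} we may choose a representation $f$ that does not involve the null coordinates of $\bh_{t-\ell}$. Rows $i\le t-\ell-1$ and rows $i\ge t+L-\ell+1$ do not involve $\bh_{t-\ell}$ at all. Thus $\bx_{t,A}$ is independent of $Y_t$ and these rows jointly. The first group of rows gives \eqref{eq:delay} when $\ell\le L-\ell$. The second gives it, after reversal, when $\ell>L-\ell$.

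Let $a$ be the alarm probability of one block, and put $\pi_0=(1-a)^N$. We may assume $\pi_0>0$. Let $b_A$ be the mean block total of $g_A$ given no alarm. By \eqref{eq:delay} and Lemma~\ref{lem:stop}(a),
\begin{equation}\label{eq:bA}
b_A\le(\pi_0^{-1/N}-1)(u+m\mu_{\#A})\qquad(\emptyset\ne A\subset\cH).
\end{equation}
Condition on the absence of alarms and on $S_0$. Put $A=S_0\cap\cH$ and $k=\#A$. If $\pi_0k/s\le\tau_2$, the FDP is at most $\tau_2/\pi_0$. Otherwise $k>\tau_2s$ and $\pi_0^{-1}<k/(\tau_2s)$, so $b_A\le c_k^*$ by \eqref{eq:bA}. By Lemma~\ref{lem:prod}(a), the set $A$ then passes Step 4 with probability at most $\tau_1$. Hence
\[
\mathrm{FDR}\le\pi_0(\tau_2/\pi_0+\tau_1)\le\tau.
\]

\medskip\noindent\textit{Power.} The classes $\cQ(s,\delta)$ are nested, so take $\delta=(1+\varepsilon)\delta^*$. Condition~\ref{c:regime} gives $n\delta^2\ge c_0\log(np)$, so \eqref{eq:facts} holds. All bounds below are uniform over $Q\in\cQ(s,\delta)$. Let $d_j=\E_Q(YX_j)$, and let $d_j'$ be its value after Step 1. Null covariates have $d_j=0$.

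Given the pilot blocks, $g_A$ has mean $d_A=(\#A)^{-1}\sum_{j\in A}d_j'$. Since $|g_A|\le2|\bar X_A|+(\#A)^{-1/2}$, the variable $g_A-d_A$ has variance proxy $C_0/\#A$. The probability that a centered partial sum of some $g_A$ in a monitored block exceeds $u/2$ in absolute value is therefore at most
\[
2n\sum_{k\ge1}p^k\exp(-c_0ku^2/T)\to0.
\]
The bound \eqref{eq:drift} holds with $\nu=1$ and gives $Td_A\ge-u/2$ for all $A$. So the probability of an alarm tends to zero.

Call $j$ \emph{good} if $d_j'\ge\delta$. By Hoeffding's inequality, all but $o_P(s)$ members of $S$ are good. The function $xe^{-n_0x^2/2}$ decreases for $x\ge n_0^{-1/2}$, so also
\begin{equation}\label{eq:neg}
\E\sum_{j}\max(-d_j',0)\le\sum_{j\in S}|d_j|e^{-n_0d_j^2/2}\le s\delta e^{-n_0\delta^2/2}=o(s\delta).
\end{equation}

Compare the screening averages with $(1+\varepsilon/2)\delta_0$. A null average exceeds this level with probability at most $\exp\{-(1-o(1))(1+\varepsilon/2)^2\log(p/s)\}=o(s/p)$. A good average exceeds it with probability $1-o(1)$. So the covariates above the level comprise $s-o_P(s)$ good ones and $o_P(s)$ others. It follows that all but $o_P(s)$ members of $S_0$ are good. With \eqref{eq:neg}, we obtain
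\[
d_A\ge(1-o_P(1))\delta\quad\text{uniformly over }A\subset S_0\text{ with }\#A>\tau_2s.
\]

Uniformly in $\tau_2s<k\le s$,
\[
\frac{c_k^*}{T}=(1+o(1))\frac{u+m\mu_k}{n}\log\frac k{\tau_2s}\le(1+o(1))\delta_1+o(\delta).
\]
Here we used $u/n=o(\delta)$, $\mu_k\log(\tau/\tau_2)=o(s^{-1/2})$ and \eqref{eq:Cs}. Thus $Td_A\ge(1+\varepsilon/2)c^*_{\#A}$ for all these $A$, with probability tending to one.

Finally, condition on the pilot and screening blocks. For each of the at most $2^s$ sets $A$, the centered certification totals $\xi_i$ are independent with variance proxy $C_0T/s$. In particular $\E\exp(c_0s\xi_i^2/T)\le2$. Take $K=\omega^{-1/4}$ and recall that $u^2\ge n_0/2$. Then
\[
\P\Big(\Big|\sum_i\xi_i\Big|>Ku\Big)\le2e^{-c_0K^2s},\qquad
\P\Big(\sum_i\xi_i^2>Ku^2\Big)\le2^{N_0}e^{-c_0KsN_0}.
\]
Both bounds are $o(2^{-s})$. By Lemma~\ref{lem:prod}(b), with probability tending to one, every $A$ in Step 4 has
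\[
\log E(g_A,c^*_{\#A})\ge c_0\omega^{-1/2}-\omega^{-1/4}\ge\log(1/\tau_1).
\]
The algorithm then returns $S_0$, and the power tends to one. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

We may take $\delta=(1-\varepsilon)\delta^*$. By Condition~\ref{c:regime} and \eqref{eq:Cs}, $s\delta^2\to0$. Suppose the worst-case power tends to one along a subsequence. Passing to a further subsequence, either $\delta^*=\delta_0$ throughout or $\delta^*=\delta_1$ throughout.

All responses below take values $\pm1$, so a row law is specified by $\E(Y\mid\bx)$. For $B\subset[p]$, let $Q_B$ have conditional mean
\begin{equation}\label{eq:F}
F_B(\bx)=\tfrac12\sin\Big(2\theta\sum_{j\in B}X_j\Big).
\end{equation}
Then $\E F_B=0$. If $j\in B$, $\#B\le s$ and $s\theta^2\to0$, then
\begin{equation}\label{eq:Fcor}
\E(F_BX_j)=\tfrac12\sin(2\theta)\cos^{\#B-1}(2\theta)=(1-o(1))\theta.
\end{equation}

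\medskip\noindent\textit{The case $\delta^*=\delta_0$.} Take $\theta=(1-\varepsilon/2)\delta_0$. For large $n$, $Q_S\in\cQ(s,\delta)$ whenever $\#S=s$. Draw such a set $S$ uniformly, draw $J$ uniformly from $S$, and put $B=S\setminus\{J\}$. The average power is $\P(J\in\hS)$.

The likelihood ratio of $Q_S$ to $Q_B$ for one row is $1+D$, where $D=Y(F_S-F_B)/(1+YF_B)$. We have $|F_S-F_B|\le\theta$ and $|D|\le2\theta$. Under $Q_B$, the variable $D$ is centered and
\[
\E D^2=\E\frac{(F_S-F_B)^2}{1-F_B^2}\le\theta^2(1+2s\theta^2).
\]
Under $Q_S$, the logarithm of the $n$-row likelihood ratio $\Lambda$ therefore has mean at most $(1+o(1))n\theta^2/2$ and variance $O(n\theta^2)$. So $\P(\Lambda>M)\to0$ for $M=(p/s)^{1-\varepsilon/2}$.

Fix $K>1$. Given $B$, the index $J$ is uniform on $p-s+1$ values, and $Q_B$ does not depend on $J$. A change of measure gives
\[
\P(J\in\hS,\ \#\hS\le Ks,\ \Lambda\le M)\le\frac{MKs}{p-s+1}\to0.
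\]
If $\#\hS>Ks$, the FDP is at least $1-1/K$, so this event has probability at most $\tau K/(K-1)$. Letting $K\to\infty$ gives $\limsup\P(J\in\hS)\le\tau$, a contradiction.

\medskip\noindent\textit{The case $\delta^*=\delta_1$: reduction.} Here $m\to\infty$, because $(m/n)\log(1/\tau)\ge\delta_1\ge\delta_0$. Let $k$ attain the maximum in \eqref{eq:boundary}, and put
\[
\lambda^*=\log\frac{k}{\tau s},\qquad \eta=\frac{\delta}{\mu_k}=(1-\varepsilon)\lambda^*\frac mn,\qquad\theta=2\delta.
\]
Then $\eta\to0$. By \eqref{eq:mu}, $\sqrt{\tau/3}\,\log(1/\tau)\le\lambda^*\le\log(1/\tau)$. Fix disjoint sets $A$ and $B$ of sizes $k$ and $s-k$, and let
\[
\phi=\frac{\#(\hS\setminus B)}{\#\hS\vee1}.
\]
FDR control implies $\E\phi\le\tau$ under every law of the model whose non-null set lies in $B$. In each model we shall find $Q\in\cQ(s,\delta)$, with non-null set $A\cup B$, such that
\begin{equation}\label{eq:goal}
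\E_Q\phi\le\tau\exp\{(1+o(1))n\eta/m\}+o(1)=\tau e^{(1-\varepsilon)\lambda^*}+o(1).
\end{equation}
Removing from $\hS$ the covariates outside $A\cup B$ can only decrease $\phi$, so $\phi\ge\#(\hS\cap A)/s$. Power tending to one thus forces $\E_Q\phi\ge k/s-o(1)=\tau e^{\lambda^*}-o(1)$. This contradicts \eqref{eq:goal}.

\medskip\noindent\textit{Proof of \eqref{eq:goal} in Model~\ref{m1}.} Let $Q$ have conditional mean $\eta\sgn(\bar X_A)+F_B(\bx)$. For $j\in A$ we have $\E_Q(YX_j)=\eta\mu_k=\delta$. For $j\in B$, \eqref{eq:Fcor} gives $\E_Q(YX_j)\ge\delta$ for large $n$. So $Q\in\cQ(s,\delta)$. Moreover
\[
Q(y\mid\bx)\le(1+\eta+yF_B(\bx))/2.
\]
The right side depends only on $(y,\bx_B)$ and sums over $y$ to $1+\eta$. The leakage of $[p]\setminus B$ is therefore at most $\eta$. The null series constructed in the proof of Proposition~\ref{prop:leak}(a) belongs to Model~\ref{m1} and has its non-null set in $B$. That proof gives \eqref{eq:goal}.

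\medskip\noindent\textit{Proof of \eqref{eq:goal} in Model~\ref{m2}.} Put $m'=m-1=\min(\ell,L-\ell)$, and define $\rho$ by $(1-\rho)^{m'}=1-\eta$. Give time $i$ the \emph{color} $\chi_i\in\{-1,0,1\}$, the sign of the average of $\bh_i$ over $A$. Let
\[
W_v=(\chi_{v+1},\dots,\chi_{v+m'}).
\]
For $v<i\le v+m'$, let $W_v^{i,c}$ be this word with $\chi_i$ replaced by $c$.

Take any table $\Phi:\{-1,1\}^p\times\{-1,0,1\}^{m'}\to\{0,1\}$. Its entries equal to one mark forbidden words. For $c=\pm1$, define
\[
I_i^c=\max_{i-m'\le v<i}\Phi(\bh_v,W_v^{i,c}),\qquad \Gamma_i=I_i^{-1}-I_i^{+1}.
\]
Thus $I_i^c=1$ if giving time $i$ the color $c$ would create a forbidden word, and $\Gamma_i$ guesses against such a color. Given the inputs, draw the responses independently with
\[
\E(Y_{i+\ell}\mid\text{inputs})=\Gamma_i+(1-|\Gamma_i|)F_B(\bh_i).
\]
The guess $\Gamma_i$ uses only the inputs at times $i-m',\dots,i+m'-1$ other than $i$. These times lie in the window of $Y_{i+\ell}$, and the rule is the same for every $i$. Each table $\Phi$ therefore defines a member of Model~\ref{m2} whose non-null set at lag $\ell$ lies in $B$. Hence $\E_\Phi\phi\le\tau$.

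Now choose the entries of $\Phi$ independently, each equal to one with probability $\rho$. The $n$ observed responses involve $n+m'-1$ values of $v$. Let $\mathcal D$ be the event that the corresponding vectors $\bh_v$ are distinct. By Condition~\ref{c:regime}, $\P(\mathcal D^c)\le(n+m)^22^{-p}\to0$. Let $\mathcal G$ be the event that $\Phi(\bh_v,W_v)=0$ for all these $v$.

Fix inputs in $\mathcal D$. Then $\mathcal G$ has probability $(1-\rho)^{n+m'-1}$, whatever the inputs are. The table positions $(\bh_v,W_v^{i,c})$ with $c\ne\chi_i$ are distinct from one another and from all the positions $(\bh_v,W_v)$. Indeed, different $v$ give different $\bh_v$. For fixed $v$, different pairs $(i,c)$ give different one-letter changes of $W_v$.

Consequently, given the inputs and $\mathcal G$, we have $I_i^c=0$ when $c=\chi_i$, and the remaining $I_i^c$ are independent Bernoulli variables with mean $\eta$. The responses are then independent, and $Y_{i+\ell}$ has conditional mean
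\begin{equation}\label{eq:Qhat}
\eta\chi_i+\kappa(\chi_i)F_B(\bh_i),\qquad\kappa(\pm1)=1-\eta,\quad\kappa(0)=1-2\eta(1-\eta).
\end{equation}
This depends only on $\bh_i=\bx_{i+\ell}$, so it defines a row law $Q$. For $j\in A$, $\E_Q(YX_j)=\eta\mu_k=\delta$, because $F_B$ is centered and independent of $\bx_A$. For $j\in B$, $\E_Q(YX_j)\ge(1-2\eta)\E(F_BX_j)\ge\delta$ for large $n$. So $Q\in\cQ(s,\delta)$.

Averaging $\E_\Phi\phi\le\tau$ over $\Phi$ and restricting to $\mathcal D\cap\mathcal G$ gives
\[
\tau\ge(1-\eta)^{(n+m'-1)/m'}\{\E_Q\phi-\P(\mathcal D^c)\}.
\]
Since $\eta\to0$, $m\to\infty$ and $m=o(n)$, this is \eqref{eq:goal}. \qed

\section{Some key lemmas}\label{sec:lemmas}

\subsection{Lemma~\ref{lem:stop} and its proof}

The first lemma bounds the bias caused by conditioning on the absence of an alarm. The bound involves the delay $m$, although the block may be much longer.

\begin{lemma}\label{lem:stop}
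Let $g$ be bounded, and let $\sigma\in\{1,\dots,T,\infty\}$ be a stopping time for $Z_1,\dots,Z_T$. Suppose that $\sum_{i\le t}g(Z_i)\ge-u$ whenever $t<\sigma$ and $t\le T$, and that
\[
\sum_{t=1}^T\E\big[g(Z_t)\one_{\{\sigma>t-m\}}\big]\le\Delta.
\]
Let $a=\P(\sigma<\infty)<1$ and $b=\E\{\sum_{t\le T}g(Z_t)\mid\sigma=\infty\}$.

\textnormal{(a)} If $g\ge-\mu$ with $\mu\ge0$, then $(1-a)b\le\Delta+a(u+m\mu)$.

\textnormal{(b)} Suppose that each $g(Z_t)$ is centered with variance proxy $1/k$, and that $ma/T\le\eta_0$ for some $\eta_0\in(0,1]$. Then
\[
(1-a)b\le\Delta+au+T\eta_0\sqrt{2\log(e/\eta_0)/k}.
\]
\end{lemma}

\noindent\textit{Proof}. Split $\{\sigma>t-m\}$ into $\{t<\sigma\}$ and $B_t=\{\sigma\le t<\sigma+m\}$. The sum of $g(Z_t)$ over $t<\sigma$, $t\le T$, is the block total if $\sigma=\infty$, and is at least $-u$ otherwise. Therefore
\[
(1-a)b\le\Delta+au-\sum_{t=1}^T\E[g(Z_t)\one_{B_t}],\qquad\sum_{t=1}^T\P(B_t)\le ma.
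\]
This proves (a).

For (b), let $I$ be uniform on $\{1,\dots,T\}$ and independent of the rows. Put $V=-g(Z_I)$ and $\eta=\P(B_I)\le\eta_0$, and assume $\eta>0$. For $v>0$, Jensen's inequality gives
\[
\exp\{v\,\E(V\mid B_I)\}\le\E(e^{vV}\mid B_I)\le\eta^{-1}e^{v^2/(2k)}.
\]
Optimizing over $v$ yields $\E(V\one_{B_I})\le\eta\sqrt{2\log(e/\eta)/k}$. The right side increases on $(0,1]$. Multiplying by $T$ proves (b). \qed

\subsection{Lemma~\ref{lem:prod} and its proof}

\begin{lemma}\label{lem:prod}
Consider \eqref{eq:E}, with all $U_i\ge-u$.

\textnormal{(a)} $E(g,c)$ is positive and nonincreasing in $c$. If the $U_i$ are independent with means at most $c$, its expectation is at most one.

\textnormal{(b)} Suppose $U_i=Td+\xi_i$, where $d>0$, $\xi_i\ge-u$, $|\sum_i\xi_i|\le Ku$ and $\sum_i\xi_i^2\le Ku^2$. If $Td\ge(1+\varepsilon)c$ with $0<\varepsilon\le1$, then
\[
\log E(g,c)\ge\frac{\varepsilon}{16}\min(N_0,n_0d/u)-K.
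\]
\end{lemma}

\noindent\textit{Proof}. Part (a) holds factor by factor. For (b), put $v=1/\{2(u+c)\}$, so that the $i$th factor is $1+v(U_i-c)$. Since $Td-c\ge\varepsilon Td/2$ and $u+c\le2\max(u,Td)$, we have
\[
v(Td-c)\ge D:=\frac\varepsilon8\min(1,Td/u).
\]
The $i$th factor is thus at least $1+x_i$, where $x_i=v\xi_i+D\ge-1/2$. Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $D\le1/8$ and $v\le1/(2u)$. This gives
\[
\log E(g,c)\ge N_0(D-2D^2)+v\sum_i\xi_i-2v^2\sum_i\xi_i^2\ge\frac{N_0D}{2}-K,
\]
as claimed. \qed

\end{document}
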